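# THE LEAST ATTAINABLE BIAS OF THE NADARAYA–WATSON ESTIMATOR IN AUTOREGRESSIONS WITH A TURNING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study uniformly ergodic autoregressions with bounded innovations whose density lies in a Hölder class of order $s$. The mean function is analytic, and its critical points are nondegenerate and have positive stationary density. Let $x$ be a point of positive stationary density which the process needs $j\ge1$ steps to reach from a critical point. If $j\geq4$, suppose also that the second derivative of the mean function has no zeros. Then the stationary density has smoothness $p=js+\frac12\max\{1,\lfloor j/2\rfloor\}$ near $x$, and an infinite order kernel gives bias $O(h^{p+1})$. Except at finitely many $x$ for each $j$, both exponents are sharp over the class. At the nonexceptional points, no fixed bounded kernel with finite moments, used with nonrandom bandwidths satisfying $h\to0$ and $nh\to\infty$, improves on the worst-case rate $n^{-(p+1)/(2p+3)}$.

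**Key-Words:**

- *autoregression; flat-top kernel; lower bound; stationary density; oscillatory integral.*

**AMS Subject Classification:**

- 62G08, 62M10, 42B20.

## 1. INTRODUCTION

Let $X_1,\dots,X_{n+1}$ be observed from a stationary process $X_{t+1}=r(X_t)+\epsilon_{t+1}$ with i.i.d. mean zero innovations. Given a kernel $K$ and a bandwidth $h$, write $K_h(u)=K(u/h)/h$. The Nadaraya–Watson estimator is $\hat r(x):=\hat g(x)/\hat f(x)$, where

$$\hat g(x):=\frac1n\sum_{t=1}^nX_{t+1}K_h(X_t-x),\qquad \hat f(x):=\frac1n\sum_{t=1}^nK_h(X_t-x).\tag{1.1}$$

Robinson [10] established its asymptotic normality under mixing conditions. McMurry and Politis [8] used the flat-top kernels of Politis and Romano [9] to make the asymptotic bias $o(h^{\min\{p,q\}})$, where $q$ and $p$ count the derivatives near $x$ of $r$ and of the marginal density $f$. They obtain the result for autoregression as a special case of regression.

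In regression, $f$ and $r$ are unrelated. In autoregression, $f$ is determined by $r$ and the innovation law, so one should ask what $p$ is. The conditions of [8] force an autoregression to be bounded, since their Assumption 7(ii) bounds $E[X_2^2+X_3^2\mid X_1,X_2]$. We therefore take the innovations to be bounded.

If $r$ has no critical point, we will see that no smoothness need be assumed of $f$ or of the innovation density. A critical point changes this, even when it is far from $x$ and $r$ is analytic. Suppose the innovation density has smoothness $s$, and the process needs $j$ steps to travel from a critical point to $x$. Under the ergodicity and nondegeneracy conditions of Section 3, with $r''\neq0$ if $j\ge4$, the least worst-case bias has order $h^\beta$, where for $j=1,2,3,\dots$

$$\beta\;=\;s+\tfrac32,\quad 2s+\tfrac32,\quad 3s+\tfrac32,\quad 4s+2,\quad 5s+2,\quad 6s+\tfrac52,\quad\dots\tag{1.2}$$

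Each step adds $s$, and from the fourth step on every second step adds another $1/2$. Flat-top kernels attain this order. Except at finitely many $x$ for each $j$, no fixed bounded kernel with finite moments does better. Every value of $j$ occurs for $r(u)=u^2$.

It is well known that (1.1) has a design-dependent bias which local polynomials avoid; see Fan [3] and Masry and Fan [7]. Our contribution is its exact order when the process generates its own design. The closest work on $f$ that we know is by Zmarrou and Homburg [13], who prove smoothness of stationary densities for random diffeomorphisms with bounded noise and note that noninvertible maps give less regularity. The preprint [14] treats noise densities of bounded variation. We are not aware of an earlier sharp local exponent such as (1.2). The extra half derivatives are an instance of multilinear smoothing by curvature, as studied by Bourgain [1] and Christ [2]. The device we use for them, van der Corput's lemma applied to a change of variable in the Wiener algebra, is classical; see Kahane [6].

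Definitions and assumptions occupy Sections 2 and 3. Upper bounds are stated in Section 4 and lower bounds in Section 5. Section 6 works out an example, and all proofs are in Section 7.

## 2. KERNELS AND SMOOTHNESS CLASSES

**Definition 2.1.** A kernel $K$ is *admissible* if it is bounded, $\int K=1$, and $\int|t|^m|K(t)|\,dt<\infty$ for every $m\ge0$. It is *flat-top* if, in addition, its Fourier transform $\lambda$ equals 1 near the origin.

Bounded compactly supported kernels of any order are admissible, as is the normal density. The kernel (2.4) of [8] is flat-top. All moments of positive order of a flat-top kernel vanish.

The exponents in (1.2) may be integers, so we use the Zygmund form of the Hölder scale. Let $v=\sum_N\Delta_Nv$, $N=1,2,4,\dots$, be a smooth Littlewood–Paley decomposition. Thus $\Delta_1v$ has frequencies $|\xi|\le2$, and otherwise $\Delta_Nv$ has frequencies $N/2\le|\xi|\le2N$. For $\gamma>0$ put

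$$\|v\|_{\mathcal C^\gamma}:=\sup_N N^\gamma\|\Delta_Nv\|_\infty .$$

For noninteger $\gamma$ this is equivalent to the usual Hölder norm on $\mathbb R$. We write $O(h^\infty)$ for a quantity that is $O(h^m)$ for every $m$.

## 3. BACKGROUND AND NOTATION

The innovations have a density $\varphi$ supported in $[-a,a]$, and the process lives on a compact interval $S$.

**Assumption 1.** The function $r$ is real analytic on an open interval containing $S$, and $r(S)+[-a,a]\subset S$. The set $Z:=\{c\in S:r'(c)=0\}$ is nonempty, and $r''\ne0$ on $Z$.

For $v$ supported in $S$, let $Uv$ be the density of the image of $v(u)\,du$ under $r$. One step of the process sends $v$ to

$$P_\varphi v(y):=\int\varphi\big(y-r(u)\big)v(u)\,du=(\varphi*Uv)(y),$$

which is again supported in $S$. We use the same notation when $v$ is a measure or $\varphi$ is complex valued. Ergodicity is imposed through a reference density.

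**Assumption 2.** The mean zero density $\varphi_0\in C^\infty(\mathbb R)$ is positive exactly on $(-a,a)$. For some $k_0$, the measures $P_{\varphi_0}^{k_0}\delta_u$, $u\in S$, all dominate one nonzero positive measure (Doeblin's condition). The stationary density $f_0$ is positive on $Z$.

Fix $s>0$ and $L>0$. Let $\Phi$ be the class of mean zero densities $\varphi$ supported in $[-a,a]$ with

$$\varphi\ge\varphi_0/2\qquad\text{and}\qquad\|\varphi-\varphi_0\|_{\mathcal C^s}\le L .$$

**Lemma 3.1.** *Under Assumptions 1 and 2, each $\varphi\in\Phi$ has a unique stationary density $f_\varphi$ on $S$. There are $C<\infty$ and $\vartheta<1$ such that for all $\varphi,\psi\in\Phi$:*

(a) $\|f_\varphi-f_\psi\|_\infty\le C\|\varphi-\psi\|_\infty$;

(b) $|\operatorname{cov}[G(X_1),G(X_{1+k})]|\le C\vartheta^k\big(\int_S|G|\big)^2$ *for bounded $G$ and $k\geq1$.*

*Moreover, $\inf_\Phi f_\varphi(y)>0$ whenever $f_0(y)>0$.*

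Fix $x$ with $f_0(x)>0$. The ratio $\hat r(x)$ need not have a mean, so we define its bias as

$$b_\varphi(h):=\frac{E\hat g(x)}{E\hat f(x)}-r(x).$$

This is the centering in the central limit theorem, which we need uniformly over $\Phi$.

**Assumption 3.** The bandwidths $h=h_n$ are nonrandom, $h\to0$, and $nh\to\infty$.

**Lemma 3.2.** *Let Assumptions 1–3 hold and let $K$ be admissible. Put $\tau_\varphi^2:=\operatorname{var}_\varphi[\epsilon_1]\int K^2/f_\varphi(x)$. Then $\tau_\varphi$ is bounded away from $0$ and $\infty$ on $\Phi$, and along any sequence $\varphi=\varphi_n\in\Phi$,*

$$\sqrt{nh}\,\big(\hat r(x)-r(x)-b_\varphi(h)\big)/\tau_\varphi\ \xrightarrow{\mathcal D}\ N(0,1).$$

It remains to find the size of $b_\varphi(h)$. It depends on the position of $x$ in the following sense.

**Definition 3.1.** Let $R_0:=Z$ and $R_{k+1}:=r(R_k)+[-a,a]$. The *depth* of $x$ is the least $j$ with $x\in R_j$. For $j\ge1$, let $D_j$ be the set of points of depth $j$ at which $f_0>0$, and put

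$$\kappa_j:=\tfrac12\max\{1,\lfloor j/2\rfloor\},\qquad p_j:=js+\kappa_j .$$

The transition densities converge uniformly to $f_0$; see (7.2). Hence every noncritical point with $f_0(x)>0$ lies in some $D_j$.

## 4. THE INFINITE ORDER ESTIMATOR IN AUTOREGRESSION

We begin with the case of no critical points, where Assumptions 1 and 2 are not needed and the model may be heteroscedastic. The first conclusion below is a variant, for arbitrary innovation densities, of the smoothness result in [13].

**Proposition 4.1.** *Let $X_{t+1}=r(X_t)+\sigma(X_t)\epsilon_{t+1}$ be stationary on $S$, where the innovations have any mean zero density on $[-a,a]$. Let $r$ and $\sigma>0$ have $q\ge1$ continuous derivatives near $S$. Suppose that for $|z|\le a$ the map $r+z\sigma$ sends $S$ into $S$ and has no critical point in $S$. Then $f\in C^{q-1}(\mathbb R)$, and a flat-top kernel has bias $o(h^q)$ wherever $f(x)>0$.*

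We now return to the model of Section 3. At depths greater than three, the curvature of $r$ away from $Z$ matters.

**Assumption 4.** Either $j\le3$, or $r''$ has no zero in $S$.

**Lemma 4.1.** *Under Assumptions 1 and 2, $\sup_\Phi\|f_\varphi\|_{\mathcal C^{s+1/2}}<\infty$. Suppose also that $x\in D_j$ and Assumption 4 holds. Then there are a neighborhood $Q$ of $x$ and a constant $C$ such that, for all $\varphi\in\Phi$ and all $v\in\mathcal C^{1/2}$ supported in $S$, the function $P_\varphi^jv$ agrees on $Q$ with a function whose $\mathcal C^{p_j}$ norm is at most $C\|v\|_{\mathcal C^{1/2}}$.*

Since $f_\varphi=P^j_\varphi f_\varphi$, this bounds the roughness of the design, and with it the bias.

**Theorem 4.1.** *Let $x\in D_j$ and let Assumptions 1, 2 and 4 hold. On a fixed neighborhood of $x$, the densities $f_\varphi$, $\varphi\in\Phi$, agree with functions that are bounded in $\mathcal C^{p_j}$. For every flat-top kernel,*

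$$\sup_{\varphi\in\Phi}|b_\varphi(h)|=O(h^{p_j+1}).$$

*If $h$ is proportional to $n^{-1/(2p_j+3)}$, then $\hat r(x)-r(x)=O_p\big(n^{-(p_j+1)/(2p_j+3)}\big)$ uniformly over $\Phi$.*

## 5. A LOWER BOUND FOR ALL ADMISSIBLE KERNELS

To show that Theorem 4.1 is sharp, we choose a path from a critical point to $x$ and add a small wave to $\varphi_0$ near each of the $j$ innovations on that path. The phases are matched to the curvature of $r$, so that the oscillation loses as little amplitude as possible on the way.

For $c\in Z$ and $z\in[-a,a]^j$, put

$$y_0:=c,\qquad y_k:=r(y_{k-1})+z_k,\qquad Y_c(z):=y_j.$$

For a permutation $\pi$, let $\pi z:=(z_{\pi(1)},\dots,z_{\pi(j)})$. The first lemma supplies a path that does not interfere with its own rearrangements.

**Lemma 5.1.** *Under Assumptions 1 and 2, for each $j\ge1$ there is a finite set $F_j$ with the following property. Every $x\in D_j\setminus F_j$ equals $Y_c(z)$ for some $c\in Z$ and $z\in(-a,a)^j$ such that:*

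(a) $r'(y_k)\ne0$ *for* $1\le k\le j$;

(b) $r''(y_{k-1})\ne0$ *and* $r''(y_k)\,r'(y_{k-1})^2+r''(y_{k-1})\,r'(y_k)\neq0$ *for* $2\le k<j$;

(c) *if $c'\in Z$ and $Y_{c'}(\pi z)=x$, then $\pi$ is the identity and $Y_{c'}\equiv Y_c$.*

The second lemma constructs the waves.

**Lemma 5.2.** *Let Assumptions 1 and 2 hold, let $x\in D_j\setminus F_j$, and let $W$ be a nonempty open interval not containing $0$. There are a nonzero finite positive measure $\mu$ with compact support in $W$, and complex functions $e_1,\dots,e_j$ depending on $h\in(0,1]$, with the following properties.*

(a) *The $e_k$ are supported in a fixed compact subset of $(-a,a)$, $\int e_k=\int ze_k(z)\,dz=0$, and $\|e_k^{(m)}\|_\infty\le C_mh^{-m}$ for all $m\ge0$.*

(b) *For each $\varphi\in\Phi\cap C^\infty$,*

$$\sum_\pi P_{e_{\pi(j)}}\cdots P_{e_{\pi(1)}}f_\varphi=h^{\kappa_j}\,\Gamma_h\,V_h+v_h .\tag{5.1}$$

*Here $|\Gamma_h|$ is bounded below by a positive constant independent of $h$ and $\varphi$. The functions $V_h$ and $v_h$ are supported in $S$ and bounded uniformly in $h$. On a fixed neighborhood of $x$, $v_h$ and all its derivatives are $O(h^\infty)$. Finally, $V_h(x+ht)\to\int e^{it\xi}\mu(d\xi)$ as $h\to0$, locally uniformly in $t$ together with all $t$-derivatives.*

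These lemmas lead to the main result.

**Theorem 5.1.** *Let Assumptions 1, 2 and 4 hold, let $x\in D_j\setminus F_j$, and let $K$ be any admissible kernel. Then*

$$\liminf_{h\to0}\ h^{-(p_j+1)}\sup_{\varphi\in\Phi}|b_\varphi(h)|>0 .\tag{5.2}$$

*For every sequence $h_n\to0$ there is a single $\varphi\in\Phi$ with*

$$\limsup_{n\to\infty}\ h_n^{-(p_j+1)}|b_\varphi(h_n)|>0.\tag{5.3}$$

*If Assumption 3 also holds, then for some $c_0>0$,*

$$\liminf_{n\to\infty}\ \sup_{\varphi\in\Phi}\ \mathrm{Pr}_\varphi\Big[|\hat r(x)-r(x)|\ge c_0\,n^{-(p_j+1)/(2p_j+3)}\Big]\ge\frac14 ,\tag{5.4}$$

*and for the density in (5.3) the error is not $o_p\big(n^{-(p_j+1)/(2p_j+3)}\big)$.*

**Remark 5.1.** The smoothness in Theorem 4.1 is also sharp. Take $K$ flat-top and $\varphi$ as in (5.3). If $f_\varphi$ were $\mathcal C^\gamma$ near $x$ for some $\gamma>p_j$, the proof of Theorem 4.1 would give $b_\varphi(h)=O(h^{\gamma+1})$, a contradiction.

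**Remark 5.2.** Theorem 5.1 concerns the estimator (1.1), and is not a bound for all estimators. If $j\le3$ and $js<1/2$, the rate in (5.4) is slower than the rate $n^{-2/5}$ of the local linear estimator [7]. We make no claim about kernels that change with $n$, data-driven bandwidths, or depths $j\ge4$ when $r''$ has zeros.

## 6. AN EXAMPLE

Consider

$$X_{t+1}=X_t^2+\epsilon_{t+1},\qquad a=1/4,\qquad S=[-1/4,1/2].$$

Here $Z=\{0\}$, and Assumptions 1 and 4 hold for every $j$. Let $\varphi_0$ be any smooth mean zero density that is positive exactly on $(-a,a)$. For $u\in S$ and $y\in[1/12,1/6]$ we have $|y-u^2|\le1/6$, which gives Doeblin's condition with $k_0=1$.

The reachable sets are $R_j=[-1/4,u_j]$, where $u_1=1/4$ and $u_{j+1}=u_j^2+1/4$, so $u_j\uparrow1/2$. Positivity of $f_0$ spreads from $[1/12,1/6]$ to $0$, and then to the interior of each $R_j$. Thus Assumption 2 holds, and $D_j=(u_{j-1},u_j]$ for $j\ge2$.

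Table 1: Sharp exponents for the quadratic autoregression.

| Depth $j$ | Right endpoint of $D_j$ | Smoothness of $f$ | Bias exponent |
|---|---|---|---|
| 1 | 0.2500 | $s+1/2$ | $s+3/2$ |
| 2 | 0.3125 | $2s+1/2$ | $2s+3/2$ |
| 3 | 0.3477 | $3s+1/2$ | $3s+3/2$ |
| 4 | 0.3709 | $4s+1$ | $4s+2$ |
| 5 | 0.3875 | $5s+1$ | $5s+2$ |
| 6 | 0.4002 | $6s+3/2$ | $6s+5/2$ |

The effect of the turning point can be seen directly with uniform innovations, although these lie outside $\Phi$. Then $f(y)=2\Pr[|X_1^2-y|\le1/4]$. Hence $f$ is continuous, $f=2$ on $[0,1/4]$, and $f(1/4+t)=2-8\sqrt t+o(\sqrt t)$ as $t\downarrow0$. By (7.1) below, a flat-top kernel has bias $-2h^{3/2}\int_0^\infty t^{3/2}K(t)\,dt+o(h^{3/2})$ at $x=1/4$.

## 7. TECHNICAL PROOFS

Write $r(y)-r(x)=(y-x)\rho(y)$, so that $\rho(x)=r'(x)$. For bounded $v$ supported in $S$, define

$$B_h(v):=\int tK(t)\,(\rho v)(x+ht)\,dt .$$

Conditioning on $X_t$ gives

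$$b_\varphi(h)=h\,B_h(f_\varphi)\big/E\hat f(x).\tag{7.1}$$

Since $\|f_\varphi\|_{\mathcal C^s}\le\|\varphi\|_{\mathcal C^s}$, we have $E\hat f(x)-f_\varphi(x)\to0$ uniformly over $\Phi$. By Lemma 3.1, the denominator in (7.1) is therefore bounded away from $0$ and $\infty$ for small $h$.

**Proof of Lemma 3.1:** Since $\varphi\ge\varphi_0/2$, Doeblin's condition holds uniformly over $\Phi$. So $P_\varphi^{k_0}$ is a uniform strict contraction, in total variation, on signed measures $\nu$ on $S$ of total mass zero. This gives existence and uniqueness. As $\|P_\varphi\nu\|_\infty\le\|\varphi\|_\infty\|\nu\|_{TV}$, it also gives

$$\|P_\varphi^k\nu\|_\infty\le C\vartheta^k\|\nu\|_{TV},\qquad k\ge1 .\tag{7.2}$$

Part (a) follows from $f_\varphi-f_\psi=\sum_{k\ge0}P_\varphi^k(P_\varphi-P_\psi)f_\psi$. Part (b) follows from (7.2) with $\nu=\delta_u-f_\varphi$. Finally,

$$f_\varphi=P_\varphi^kf_\varphi\ge2^{-k}P_{\varphi_0}^kf_\varphi\ge2^{-k}(f_0-C\vartheta^k),$$

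and a sufficiently large fixed $k$ gives the last claim. □

**Proof of Lemma 3.2:** The bounds on $\tau_\varphi$ follow from Lemma 3.1 and $\varphi\ge\varphi_0/2$. Put $b=b_\varphi(h)$, which is $O(h)$, and $G(y)=K_h(y-x)(r(y)-r(x)-b)$. Then

$$\hat f(x)\big(\hat r(x)-r(x)-b\big)=\frac1n\sum_tK_h(X_t-x)\epsilon_{t+1}+\frac1n\sum_tG(X_t).$$

We have $EG(X_1)=0$, $EG^2(X_1)=O(h)$ and $\int_S|G|=O(h)$. By Lemma 3.1(b), the last average has variance $O(h/n)$ and is negligible. The same lemma shows that $\hat f(x)-f_\varphi(x)$ and

$$\frac hn\sum_tK_h^2(X_t-x)-f_\varphi(x)\int K^2$$

tend to zero in probability. After multiplication by $\sqrt{nh}/(\tau_\varphi f_\varphi(x))$, the first average is thus a martingale whose increments are uniformly $O((nh)^{-1/2})$ and whose conditional variance tends to 1 in probability. The martingale central limit theorem [4, Chapter 3] completes the proof. □

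**Proof of Proposition 4.1:** In this proof only, let $P_\psi v:=\int\psi(z)\,U_zv\,dz$, where $U_zv$ is the image density of $v$ under $r+z\sigma$. These maps are diffeomorphisms near $S$. Hence the $U_z$, $|z|\le a$, are uniformly bounded on the space $\mathcal X$ of $C^{q-1}(\mathbb R)$ functions supported in $S$.

Split $\varphi=\varphi_1+\varphi_2$, with $\varphi_1\in C_c^\infty(-a,a)$ and $\|\varphi_2\|_1$ so small that $P_{\varphi_2}$ has norm at most $1/2$ on both $\mathcal X$ and $L^1(S)$. The function

$$P_{\varphi_1}f(y)=\int\varphi_1\Big(\frac{y-r(u)}{\sigma(u)}\Big)\frac{f(u)}{\sigma(u)}\,du$$

is smooth and lies in $\mathcal X$. Solving $f=P_{\varphi_1}f+P_{\varphi_2}f$ in $L^1$ gives $f=\sum_{k\geq0}P_{\varphi_2}^kP_{\varphi_1}f$, and this series converges in $\mathcal X$. Thus $f$ and $\rho f$ are $C^{q-1}$. Taylor's theorem, the vanishing moments of $K$ and dominated convergence give $B_h(f)=o(h^{q-1})$. Identity (7.1) holds in this model too, and finishes the proof. □

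**Proof of Lemma 4.1:** We pass through three further spaces. With $\mathcal F$ the Fourier transform, their norms are

$$\|v\|_{\mathcal H^\gamma}=\sup_NN^\gamma\|\Delta_Nv\|_2,\quad \|v\|_{\mathcal A^\gamma}=\sup_NN^\gamma\|\mathcal F\Delta_Nv\|_1,\quad \|v\|_{\mathcal M^\gamma}=\sup_NN^\gamma\|\mathcal F\Delta_Nv\|_\infty .$$

Note that $\mathcal A^\gamma\subset\mathcal C^\gamma$. The following lemma records how convolution and $U$ act on these spaces.

**Lemma 7.1.** *In (a)–(c), let $\gamma>0$.*

(a) *Convolution with $\varphi$ maps $\mathcal C^\gamma\to\mathcal C^{\gamma+s}$, $\mathcal M^\gamma\to\mathcal H^{\gamma+s}$ and $\mathcal H^\gamma\to\mathcal A^{\gamma+s}$, with norms bounded over $\Phi$.*

(b) *If $\chi\in C_c^\infty$ and $r'\ne0$ on its support, then $v\mapsto U(\chi v)$ is bounded on $\mathcal C^\gamma$ and on $\mathcal H^\gamma$.*

(c) *If also $r''\neq0$ on the support of $\chi$, this map is bounded from $\mathcal A^\gamma$ to $\mathcal M^{\gamma+1/2}$.*

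(d) *If $0<\gamma\le1/2$ and $v$ is supported in $S$, then $\|\Delta_NUv\|_1\le CN^{-\gamma}\|v\|_{\mathcal C^\gamma}$.*

**Proof of Lemma 7.1:** (a) We have $\Delta_N(\varphi*v)=\varphi_N*\Delta_Nv$, where $\varphi_N$ is the sum of the blocks $\Delta_M\varphi$ with $N/2\le M\le2N$. Here $\|\varphi_N\|_\infty\le CN^{-s}$. At distance $d\ge1$ from $[-a,a]$, we have $|\varphi_N|\le C_m(Nd)^{-m}$ for every $m$. Hence $\|\varphi_N\|_1+\|\varphi_N\|_2\le CN^{-s}$. The three claims follow from Young's inequality, Plancherel's identity and the Cauchy–Schwarz inequality.

(b) The spaces $\mathcal C^\gamma$ and $\mathcal H^\gamma$ are the Besov spaces $B^\gamma_{\infty,\infty}$ and $B^\gamma_{2,\infty}$. Multiplication by a $C_c^\infty$ function, followed by a smooth change of variable that is invertible near its support, is bounded on both [12, Sections 4.2 and 4.3]. Apply this on each of the finitely many intervals of monotonicity that meet the support of $\chi$.

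(c) For $|\xi|\ge1$, write

$$\mathcal F[U(\chi v)](\xi)=\frac1{2\pi}\int\mathcal Fv(\eta)\,I(\xi,\eta)\,d\eta,\qquad I(\xi,\eta):=\int\chi(u)e^{i(\eta u-\xi r(u))}du .$$

The second derivative of the phase is at least a constant times $|\xi|$ in modulus. Van der Corput's lemma [11, Chapter VIII] therefore gives $|I|\le C|\xi|^{-1/2}$ for all $\eta$. When $|\eta|\le\frac12|\xi|\min_{\operatorname{supp}\chi}|r'|$, integration by parts gives $|I|\le C_m|\xi|^{-m}$ for every $m$. The integral of $|\mathcal Fv|$ over the remaining $\eta$ is at most $C|\xi|^{-\gamma}\|v\|_{\mathcal A^\gamma}$. Thus $|\mathcal F[U(\chi v)](\xi)|\le C|\xi|^{-\gamma-1/2}\|v\|_{\mathcal A^\gamma}$. The case $|\xi|\le1$ is trivial.

(d) Let $\|v\|_{\mathcal C^\gamma}=1$. As $\|Uv\|_1\le C$, and $\Delta_N$ has a mean zero kernel for $N>1$, it suffices to show that

$$\|Uv(\cdot+t)-Uv\|_1\le Ct^\gamma,\qquad 0<t\le1.$$

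Use a partition of unity. Pieces away from $Z$ are covered by (b) and compact support. Near $c\in Z$, choose a smooth coordinate $w$ with $r=r(c)\pm w^2$. The image density of that piece at $r(c)\pm y$ is $y^{-1/2}A(\sqrt y)1_{[y>0]}$, where $A$ has bounded support and bounded $\gamma$-Hölder norm. Since $\sqrt{y+t}-\sqrt y\le t/\sqrt y$, the $L^1$ norm of its increment is at most

$$C\int_0^ty^{-1/2}dy+Ct^\gamma\int_0^Cy^{-(1+\gamma)/2}dy+C\int_0^\infty\big(y^{-1/2}-(y+t)^{-1/2}\big)dy\le Ct^\gamma.\qquad\square$$

We continue with Lemma 4.1. Part (d) and $\|\varphi_N\|_\infty\le CN^{-s}$ give

$$\|P_\varphi v\|_{\mathcal C^{s+\gamma}}\le C\|v\|_{\mathcal C^\gamma},\qquad0<\gamma\le1/2 .\tag{7.3}$$

Start from $\|f_\varphi\|_{\mathcal C^s}\le C$ and apply (7.3) to $f_\varphi=P_\varphi f_\varphi$ finitely many times. This proves the first claim. With $\gamma=1/2$, (7.3) also settles the case $j=1$.

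For $j\ge2$, put

$$\mathcal E_k:=\mathcal H^{ks+(k+1)/4}\ \ (k\text{ odd}),\qquad\mathcal E_k:=\mathcal A^{ks+k/4}\ \ (k\text{ even}).$$

We claim the following for $1\le k\le2\lfloor j/2\rfloor$. On any compact set $Q$ disjoint from $R_1,\dots,R_{k-1}$, the function $P_\varphi^kv$ agrees with a function of $\mathcal E_k$ norm at most $C_Q\|v\|_{\mathcal C^{1/2}}$. For $k=1$, part (d) puts $Uv$ in $\mathcal M^{1/2}$, and (a) applies.

Suppose the claim holds for $k$, and let $Q$ be disjoint from $R_1,\dots,R_k$. The compact set

$$Q':=\{u\in S:\operatorname{dist}(r(u),Q)\le a\}$$

is disjoint from $R_0,\dots,R_{k-1}$. Choose $\chi\in C_c^\infty$ equal to 1 on $Q'$, with support avoiding these sets. Take the support so close to $Q'$ that $r'\neq0$ there, and also $r''\ne0$ if $j\ge4$. Let $w\in\mathcal E_k$ agree with $P_\varphi^kv$ on the support of $\chi$. Then

$$P_\varphi^{k+1}v=\varphi*U(\chi w)\quad\text{on }Q.\tag{7.4}$$

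If $k$ is odd, (b) and (a) put the right side in $\mathcal E_{k+1}$. If $k$ is even, which happens only for $j\geq4$, use (c) and (a). This proves the claim.

Let $Q$ be a compact neighborhood of $x$ disjoint from $R_0,\dots,R_{j-1}$. For even $j$ we are done, since $\mathcal E_j\subset\mathcal C^{p_j}$. For odd $j\geq3$, use (7.4) with $k=j-1$, the inclusion $\mathcal E_{j-1}\subset\mathcal C^{p_j-s}$, and the $\mathcal C^\gamma$ cases of (b) and (a). □

**Proof of Theorem 4.1:** The first claim is Lemma 4.1 with $v=f_\varphi$. Let $\chi$ be a smooth cutoff supported in $Q\cap S$ and equal to 1 near $x$. Then $A:=\chi\rho f_\varphi$ is bounded in $\mathcal C^{p_j}$, and

$$B_h(f_\varphi)=\sum_N\int tK(t)\,\Delta_NA(x+ht)\,dt+O(h^\infty).$$

The Fourier transform of $tK(t)$ is a multiple of $\lambda'$, which vanishes near 0. So, for some $c_1>0$, the terms with $N<c_1/h$ are zero. The others total at most $C\sum_{N\ge c_1/h}N^{-p_j}=O(h^{p_j})$. Now apply (7.1) and Lemma 3.2. □

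**Proof of Lemma 5.1:** Property (a) holds on every path to $x$, since $y_k\in Z$ would put $x$ in $R_{j-k}$.

Fix $c\in Z$. The $y_k$ and $Y_{c'}(\pi z)$ are analytic in $z$ on a connected neighborhood of $[-a,a]^j$, and $z\mapsto(y_1,\dots,y_j)$ has Jacobian 1. We first check that (b) and (c) do not fail identically. Clearly $r''(y_{k-1})\not\equiv0$. If $r''(y)r'(u)^2+r''(u)r'(y)$ vanished on an open set, it would vanish for all $y,u\in S$. Taking $y=c$ would give $r'\equiv0$, which is false.

If $\pi$ is not the identity, there is a $k$ such that $z_{k+1}$ precedes $z_k$ in $\pi z$. Consider the ratio of the partial derivatives with respect to $z_k$ and $z_{k+1}$. For $Y_{c'}(\pi z)$, the chain rule expresses this ratio through states reached before $z_k$ is added, so it does not depend on $z_k$. For $Y_c(z)$ the ratio is $r'(y_k)$, which does. Hence $Y_{c'}(\pi z)-Y_c(z)\not\equiv0$.

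Let $\Pi$ be the product of the expressions in (b) and of all the differences $Y_{c'}(\pi z)-Y_c(z)$ that are not identically zero. It is analytic and not identically zero. Any $z$ with $\Pi(z)\ne0$ and $Y_c(z)=x$ satisfies (b) and (c).

The set $R_j$ is the union over $c$ of the intervals $Y_c([-a,a]^j)$. Every interior point of such an interval is attained on the open cube. Suppose that, for infinitely many interior points $x_l$, the function $\Pi$ vanishes on $\{Y_c=x_l\}\cap(-a,a)^j$. Choose a point from each of these sets and let $z^*$ be a limit point. Take a box about $z^*$ in the analytic coordinates $(z_1,\dots,z_{j-1},Y_c)$. For infinitely many $l$, $\Pi$ vanishes on a nonempty open part of the slice $Y_c=x_l$, and hence on the whole slice. These slices accumulate inside the box, so $\Pi\equiv0$, a contradiction.

Take $F_j$ to consist of the finitely many such values and the endpoints of the intervals, for all $c\in Z$. □

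**Proof of Lemma 5.2:** We use the method of stationary phase [5, Section 7.7] in the following form. Let $\Psi(y,v)$ be smooth and real on an open rectangle, with $\Psi_{vv}\ne0$ and $\Psi_v(y,v(y))=0$. Let $A_h\to A$ in $C^\infty$, with supports in a fixed compact subset of the rectangle. Then

$$h^{-1/2}e^{-i\Psi(y,v(y))/h}\int e^{i\Psi(y,v)/h}A_h(y,v)\,dv\ \to\ \frac{\sqrt{2\pi}\,e^{\pm i\pi/4}A(y,v(y))}{|\Psi_{vv}(y,v(y))|^{1/2}},\tag{7.5}$$

with the sign of $\Psi_{vv}$. All $y$-derivatives converge too, because after the Morse change of variable one can differentiate under the integral.

*Choice of phases.* Take the path of Lemma 5.1 and a point $\omega\in W$. Define nonzero frequencies by $\xi_j:=\omega$ and $\xi_k:=\xi_{k+1}r'(y_k)$ for $1\le k<j$. For $k\ge2$, let $q_k$ be the local inverse of $r$ near $y_{k-1}$. We define phases $\psi_k$ near $z_k$, each with $\psi_k'(z_k)=\xi_k$. Set

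$$\begin{aligned}
\psi_1(\zeta)&:=\xi_2\,r\big(r(c)+\zeta\big)&&\text{if }j\ge2,\\
\psi_k(\zeta)&:=\xi_k\zeta&&\text{if $k$ is even or }k=j=1,\\
\psi_j(\zeta)&:=-\xi_{j-1}\,q_j(x-\zeta)&&\text{if $j\ge3$ is odd}.
\end{aligned}$$

There remain the odd $k$ with $3\le k<j$. Put $G(v):=\xi_{k-1}q_k(v)$ and $J(y):=\xi_{k+1}r(y)$. At $v=r(y_{k-1})$ and $y=y_k$,

$$G'=J'=\xi_k,\qquad G''=-\xi_k\frac{r''(y_{k-1})}{r'(y_{k-1})^2},\qquad J''=\xi_k\frac{r''(y_k)}{r'(y_k)} .$$

By Lemma 5.1(b), $G''\ne0$ and $G''\ne J''$. So the equation $G'(v(y))=J'(y)$, with $v(y_k)=r(y_{k-1})$, defines $v(y)$ near $y_k$, and $v'=J''/G''\ne1$. We may therefore define $\psi_k$ near $z_k$ by

$$\psi_k\big(y-v(y)\big):=J(y)-G(v(y)).$$

Differentiation gives $\psi_k'(y-v(y))=G'(v(y))$. Consequently the phase $v\mapsto\psi_k(y-v)+G(v)$ has a critical point at $v(y)$. Its value there is $J(y)$, and its second derivative is $(G'')^2/(G''-J'')\ne0$.

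*Choice of waves.* Let $\alpha_k\ge0$ be smooth, positive at $z_k$, and supported within distance $d$ of $z_k$. The number $d>0$ is independent of $h$ and $\varphi$. It is taken small enough that the local constructions above apply and $\psi_k'\ne0$ on the supports. Put $e_k^0:=\alpha_ke^{i\psi_k/h}$.

Integration by parts shows that $\int e_k^0$ and $\int\zeta e^0_k(\zeta)\,d\zeta$ are $O(h^\infty)$. Subtract multiples of two fixed functions in $C_c^\infty(-a,a)$ to make both integrals zero, and call the result $e_k$. This proves (a). Replacing $e_k$ by $e_k^0$ changes the left side of (5.1), and each of its derivatives, by $O(h^\infty)$. We may therefore work with $e_k^0$.

*Reduction to one path.* For $c'\in Z$, let $\chi_{c'}$ be a smooth cutoff equal to 1 near $c'$ and supported within $d$ of it. Since $\varphi$ is smooth, $f_\varphi\in C_c^\infty(\mathbb R)$. On the support of $(1-\sum\chi_{c'})f_\varphi$ we have $r'\ne0$. The first integration in (5.1) then has no stationary point, so this part contributes $O(h^\infty)$ with all derivatives.

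The term with permutation $\pi$ and input $\chi_{c'}f_\varphi$ is bounded, and is supported within $O(d)$ of $Y_{c'}(\pi z)$. By Lemma 5.1(c), for small $d$ it vanishes near $x$ unless $\pi$ is the identity and $c'$ belongs to $Z':=\{c'\in Z:Y_{c'}\equiv Y_c\}$. All the terms discarded so far go into $v_h$.

For $c'\in Z'$ and $\zeta$ near $z_1$, the states $r(c')+\zeta$ and $r(c)+\zeta$ lead to the same endpoint under any further $j-1$ innovations. The remaining terms therefore add up to $w_j$, where

$$w_1(y):=\sum_{c'\in Z'}\int e_1^0\big(y-r(c)+r(c')-r(u)\big)\chi_{c'}(u)f_\varphi(u)\,du,\qquad w_k:=P_{e_k^0}w_{k-1}.$$

Each $w_k$ is supported within $O(d)$ of $y_k$.

*Propagation.* Leave aside for now the last step when $j\ge3$ is odd. We claim that

$$w_k(y)=h^{\lceil k/2\rceil/2}A_{k,h}(y)\,e^{i\Theta_k(y)/h},\qquad A_{k,h}\to\Gamma\gamma_kA_k\ \text{ in }C^\infty.\tag{7.6}$$

Here $\Theta_k(y)=\xi_ky$ for even $k$, $\Theta_k(y)=\xi_{k+1}r(y)$ for odd $k<j$, and $\Theta_1(y)=\omega(y-r(c))$ if $j=1$. The constants $\gamma_k$ have modulus 1. The functions $A_k\ge0$ do not depend on $\varphi$, and $A_k(y_k)>0$.

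For $k=1$, apply (7.5) at each $c'\in Z'$. This gives (7.6) with

$$A_1(y)=\sqrt{2\pi}\,\big(\alpha_1|\psi_1'|^{-1/2}\big)(y-r(c)),\qquad\Gamma=\sum_{c'\in Z'}e^{\pm i\pi/4}\frac{f_\varphi(c')}{|r''(c')|^{1/2}} .$$

Whatever the signs, $\operatorname{Re}\Gamma\ge f_\varphi(c)/|2r''(c)|^{1/2}$. By Lemma 3.1 this is bounded below over $\Phi$.

For even $k$ the phases in $u$ cancel, leaving

$$A_{k,h}(y)=\int\alpha_k(y-r(u))A_{k-1,h}(u)\,du,$$

so (7.6) persists. For odd $k$ with $3\le k<j$, substitute $v=r(u)$. The phase becomes $\psi_k(y-v)+G(v)$ and the amplitude becomes $\alpha_k(y-v)A_{k-1,h}(q_k(v))|q_k'(v)|$. Then (7.5) supplies one more factor $h^{1/2}$ and the phase $J=\Theta_k$. The new $A_k$ is positive at $y_k$ because $y_k-v(y_k)=z_k$ and $q_k(v(y_k))=y_{k-1}$. This proves (7.6).

*The last step.* If $j$ is even or $j=1$, then $\lceil j/2\rceil/2=\kappa_j$ and $\Theta_j$ is affine with slope $\omega$. So (b) holds with $\Gamma_h=\Gamma\gamma_je^{i\Theta_j(x)/h}$ and $\mu=A_j(x)\delta_\omega$.

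If $j\ge3$ is odd, then $\Theta_{j-1}(u)=-\psi_j(x-r(u))$ and $(j-1)/4=\kappa_j$. Writing $\zeta=x-r(u)$, we get

$$h^{-\kappa_j}w_j(x+ht)=\int\alpha_j(\zeta+ht)\,e^{i[\psi_j(\zeta+ht)-\psi_j(\zeta)]/h}A_{j-1,h}(u)\,du .$$

This is bounded uniformly in $t$ and $h$. It converges locally uniformly, with all $t$-derivatives, to

$$\Gamma\gamma_{j-1}\int e^{it\psi_j'(\zeta)}\alpha_j(\zeta)A_{j-1}(u)\,du.$$

Take $\Gamma_h=\Gamma\gamma_{j-1}$, and let $\mu$ be the image of $\alpha_j(\zeta)A_{j-1}(u)\,du$ under $u\mapsto\psi_j'(\zeta)$. Its support lies within $O(d)$ of $\omega$, and hence in $W$ for small $d$. □

**Proof of Theorem 5.1:** Write $p=p_j$ and $\delta=2s^2/(2s+1)$. Choose a positive noninteger $p'$ with $p-\delta<p'<p$, and let $\ell=\lfloor p'\rfloor$. Since $K$ may have finite order, we first remove a Taylor polynomial. Define

$$T_h(v):=B_h(v)-\sum_{m=0}^{\ell}\frac{h^m}{m!}(\rho v)^{(m)}(x)\int t^{m+1}K(t)\,dt .\tag{7.7}$$

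For smooth $\varphi\in\Phi$, we have $T_h(f_\varphi)=O(h^{\ell+1})$. If the polynomial in $h$ subtracted in (7.7) is nonzero for one such $f_\varphi$, then $|B_h(f_\varphi)|$ is at least a constant times $h^\ell\ge h^p$ for small $h$. In that case (5.2) and (5.3) follow from (7.1). We may thus assume

$$B_h(f_\varphi)=T_h(f_\varphi)\qquad\text{for all }\varphi\in\Phi\cap C^\infty .\tag{7.8}$$

*A frequency that the kernel detects.* Let

$$\Lambda(\xi):=\int tK(t)\Big[e^{it\xi}-\sum_{m=0}^\ell\frac{(it\xi)^m}{m!}\Big]dt .$$

The Fourier transform of $tK(t)$ is not identically zero and vanishes at infinity, so it is not a polynomial. Hence the continuous function $\Lambda$ is not identically zero. Choose an open interval $W\not\ni0$ which $\Lambda$ maps into an open half-plane bounded by a line through the origin. Apply Lemma 5.2 with this $W$. Then $\int\Lambda\,d\mu\ne0$.

The moment conditions on $K$ give $T_h(v_h)=O(h^\infty)$. Dominated convergence, together with convergence of the derivatives at $t=0$, gives

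$$T_h(V_h)\to r'(x)\int\Lambda\,d\mu\neq0 .\tag{7.9}$$

*Perturbations within $\Phi$.* For $\theta\in[0,2\pi]^j$, put

$$E_{h,\theta}:=h^s\sum_{k=1}^j\operatorname{Re}\big(e^{i\theta_k}e_k\big).$$

Lemma 5.2(a), with $m=0$ and with an integer $m\ge s+1$, gives

$$N^s\|\Delta_NE_{h,\theta}\|_\infty\le C\min\{(Nh)^s,(Nh)^{-1}\}.$$

The sum of these bounds over a sequence $h_1\le1$, $h_{l+1}\le h_l/2$, is bounded uniformly in $N$ and in the sequence. Also $\|E_{h,\theta}\|_\infty\le Ch^s$, and $\varphi_0$ is bounded below on the supports. So there is a fixed $\eta>0$ such that

$$\varphi_0+\eta\sum_lE_{h_l,\theta^{(l)}}\in\Phi\tag{7.10}$$

for every such sequence, finite or infinite, and all $\theta^{(l)}$.

*One perturbation.* Let $\varphi_*$ be of the form (7.10) with finitely many terms, possibly none, and let $f_*$ be its stationary density. For small $h$, the density $\varphi_\theta:=\varphi_*+\eta E_{h,\theta}$ lies in $\Phi\cap C^\infty$. Its stationary density satisfies

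$$f_\theta=P_{\varphi_\theta}^jf_*+P_{\varphi_\theta}^j(f_\theta-f_*).\tag{7.11}$$

The first term is a trigonometric polynomial in $\theta$. To produce $e^{i(\theta_1+\dots+\theta_j)}$, each of its $j$ factors must contribute a different $e^{i\theta_k}$. The corresponding coefficient is therefore $(\eta h^s/2)^j$ times the sum (5.1) for $\varphi_*$. No Fourier coefficient exceeds the maximum modulus of the function. By (7.9), there is thus a constant $c_1>0$, independent of $\varphi_*$, such that

$$\liminf_{h\to0}\ h^{-p}\max_\theta\big|T_h(P_{\varphi_\theta}^jf_*)\big|\ge3c_1 .$$

For the second term, Lemma 3.1(a) gives $\|f_\theta-f_*\|_\infty\le Ch^s$, and Lemma 4.1 gives $\|f_\theta-f_*\|_{\mathcal C^{s+1/2}}\le C$. Interpolating on each dyadic block yields $\|f_\theta-f_*\|_{\mathcal C^{1/2}}\le Ch^\delta$. By Lemma 4.1, the second term in (7.11) agrees near $x$ with a function of $\mathcal C^p$ norm $O(h^\delta)$. Its supremum norm on $\mathbb R$ is also $O(h^\delta)$. Taylor's theorem now gives, uniformly in $\theta$,

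$$T_h\big(P_{\varphi_\theta}^j(f_\theta-f_*)\big)=O(h^{p'+\delta})=o(h^p).$$

With (7.8), it follows that for all $h$ below a threshold depending on $\varphi_*$,

$$\max_\theta|B_h(f_\theta)|\ge2c_1h^p .\tag{7.12}$$

Taking $\varphi_*=\varphi_0$ and using (7.1) proves (5.2).

*A single density.* Given $h_n\to0$, select a subsequence, relabeled $h_l$, and phases $\theta^{(l)}$ recursively. At stage $l$, let $\varphi_*$ be the sum constructed so far. Take $h_l$ small enough for (7.12), and let $\theta^{(l)}$ attain the maximum. For $l\geq2$, require also that $h_l\le h_{l-1}/2$ and $h_l^s\le h_{l-1}^{p+1}$.

Let $\varphi$ be the infinite sum (7.10). It differs from its $l$th partial sum by $O(h_l^{p+1})$ in supremum norm. Since $|B_h(v)|\le C\|v\|_\infty$, Lemma 3.1(a) gives $|B_{h_l}(f_\varphi)|\ge c_1h_l^p$ for large $l$. This proves (5.3).

*The estimation error.* In either of the two cases distinguished at the start, (5.2) supplies $c_2>0$ and $\varphi_n\in\Phi$ with $|b_{\varphi_n}(h)|\ge c_2h^{p+1}$ for large $n$. Consider the event that the standardized error of Lemma 3.2 has the sign of $b_{\varphi_n}(h)$ and modulus at least $1/2$. Its probability tends to $\Pr[N(0,1)\ge1/2]>1/4$. On this event,

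$$|\hat r(x)-r(x)|\ \ge\ c_2h^{p+1}+\frac{\tau_{\varphi_n}}{2\sqrt{nh}}\ \ge\ c_0\,n^{-(p+1)/(2p+3)} .$$

This proves (5.4). The same argument along the subsequence in (5.3) proves the last assertion. □
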